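\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Approximation of the convex order by sums of positively quadrant dependent noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two integrable risks satisfy $X\leq_{CX}Y$ if and only if $Y$ is distributed as $X$ plus a centered noise which is positively quadrant dependent (PQD) on $X$ in expectation. We show that this fails for PQD noises, even if we add finitely many of them, each PQD with the current sum. However, the least stop-loss distance $e_n$ to $Y$ that can be achieved with $n$ such noises tends to zero. If the quantile functions of $X$ and $Y$ differ by a bounded function, we prove that $\sqrt{2\pi n}\,e_n\to m\Gamma$. Here $m$ is the largest atom of $X$ at which the stop-loss functions touch, and $\Gamma$ is the least standard deviation of a PQD noise whose regression function is the difference of the quantile functions. We also obtain the worst-case error, which is asymptotic to $1/\sqrt{8\pi n}$ for risks in $[0,1]$ and has order $n^{-(r-1)/(2r)}$ under a bound on the $r$th moment.
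\end{abstract}

\section{Introduction}

Suppose that a risk $X$ is perturbed by a noise $Z$ with zero mean. If $X$ and $Z$ are positively dependent, we expect $X+Z$ to be larger than $X$ in the convex order. Conversely, given $X\leq_{CX}Y$, we may try to explain $Y$ as the result of such perturbations. Whether this is possible depends on the notion of positive dependence that we use.

Strassen \cite{S65} and Rothschild and Stiglitz \cite{RS70} showed that one noise with $E(Z|X)=0$ is always enough. Guan et al.\ \cite{GHW24} characterized the convex order by the weaker conditions $E(Z)=0$ and $E(Z|X>x)\geq0$, whose sufficiency appears also in \cite{B17,LLW16}. Navarro and Zapata \cite{NZ25} stated this characterization in terms of positive quadrant dependence in expectation (PQDE). They pointed out that PQDE involves the marginal distributions, and they obtained distribution-free sufficient conditions from copula properties, the first of which is positive quadrant dependence (PQD). It is also known that PQD summands give larger stop-loss premiums than independent ones \cite{DDR01,DG96}. We are not aware of any result on how much of the convex order PQD noises can generate.

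Our aim is to determine how far the characterization in \cite{NZ25} can be improved from PQDE to PQD. We add $n$ centered noises to $X$, each PQD with the current sum. Their copulas and distributions are otherwise arbitrary. Let $e_n(X,Y)$ be the infimum of the stop-loss distances from the resulting sum to $Y$. For integrable risks $X\leq_{CX}Y$ this error tends to zero. Our main result (Theorem \ref{main}) states that, if the quantile functions differ by a bounded function, then
\[
\lim_{n\to\infty}\sqrt{2\pi n}\;e_n(X,Y)=m\,\Gamma .
\]
The constant $m$ is the largest atom of $X$ at which the two stop-loss functions agree, and $\Gamma$ is the value of a minimization problem for a single PQD noise. The limit is positive, for instance, for any two different bounded claim distributions in convex order such that $\Pr(X=0)>0$. Under the same boundedness assumption, Theorem \ref{rates} gives two-sided bounds, with a logarithmic gap, which also cover the case $m=0$. Theorem \ref{worst} gives the worst-case errors under a bound on the range or on a moment.

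Section 2 fixes the notation and collects known facts. The lower bounds and the constructions that match them are in Section 3. Section 4 contains two examples, and Section 5 the conclusions and some open questions.

\section{Preliminary results}

All the random variables are integrable, and we enlarge the probability space when needed. We write $=_{ST}$ for equality in law and $E(Z;G)$ for $E(Z1_G)$. The letters $U,V$ denote independent standard uniform variables, and $\varepsilon$ is a symmetric random sign independent of everything else.

For a risk $X$ with distribution function $F_X$ and left-continuous quantile function $Q_X$, let
\[
\pi_X(t)=E(X-t)_+,\qquad L_X(u)=\int_u^1Q_X(v)\,dv.
\]
Then $L_X(u)\geq E(X;G)$ whenever $\Pr(G)=1-u$. Moreover,
\begin{equation}\label{dual}
L_X(u)\leq\pi_X(t)+(1-u)t,
\end{equation}
with equality if $\Pr(X<t)\leq u\leq\Pr(X\leq t)$. Assume that $E(X)=E(Y)$. Then \eqref{dual} gives
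\begin{equation}\label{sup}
\sup_t\,[\pi_X(t)-\pi_Y(t)]=\max_{u\in[0,1]}[L_X(u)-L_Y(u)]\geq0 .
\end{equation}
The convex order $X\leq_{CX}Y$ means that $\pi_X\leq\pi_Y$ or, equivalently, that $L_X\leq L_Y$. It is preserved by adding an independent variable to both sides. The \emph{stop-loss distance} is
\begin{equation}\label{dist}
d(X,Y)=\sup_t|\pi_X(t)-\pi_Y(t)|=\max_u|L_X(u)-L_Y(u)|\leq\tfrac12\|Q_X-Q_Y\|_1 .
\end{equation}

A pair $(X,Z)$ is PQD if $\Pr(X>x,Z>z)\geq\Pr(X>x)\Pr(Z>z)$ for all $x,z$. This property is preserved by increasing transformations of the components. The pair is PQDE if $E(Z;X>x)\geq E(Z)\Pr(X>x)$ for all $x$. PQD implies PQDE, and the two properties coincide when $Z$ takes only two values.

We shall use the following standard facts; see \cite{DDGK05,MS02} for general background.
\begin{itemize}
\item[(a)] For $1\leq p\leq\infty$ and any joint law, $\|Q_X-Q_Y\|_p\leq\|X-Y\|_p$.

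\item[(b)] If $V$ is independent of $(X,Z)$, then the \emph{rank} $R=(1-V)F_X(X-)+VF_X(X)$ of $X$ is uniform and $X=Q_X(R)$ almost surely \cite{R09}. For fixed $V$ it is increasing in $X$, so $(R,Z)$ is PQD whenever $(X,Z)$ is.

\item[(c)] If $E(X)=E(Y)$, then $\max(\pi_X,\pi_Y)$ is the stop-loss function of a risk $X\vee Y$ with the same mean \cite{MS06}. At each point its distribution function equals $F_X$ or $F_Y$. Hence $Q_{X\vee Y}$ lies between $Q_X$ and $Q_Y$.

\item[(d)] If the pairs $(U,Z^{(n)})$ are PQD and the $Z^{(n)}$ are uniformly integrable, then a subsequence converges in law to a PQD pair $(U,Z)$. Along it, $Q_{Z^{(n)}}\to Q_Z$ in $L^1$ and $E(Z^{(n)};U>u)\to E(Z;U>u)$ for all $u$.

\item[(e)] Let $A_n(Z)$ be the mean of $n$ independent copies of a centered variable $Z$, taken independent of all the other variables. Symmetrization, Jensen's inequality and the bound $E|\varepsilon_1+\dots+\varepsilon_n|\geq\sqrt{n/2}$ for independent signs \cite{Sz76} give
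\begin{equation}\label{khin}
E(A_n(Z))_+\geq E(Z_+)/\sqrt{8n}.
\end{equation}
If the centered variables $T_n$ are uniformly bounded, or have a common square integrable law, then the central limit theorem gives
\begin{equation}\label{clt}
\sqrt{2\pi n}\;E(A_n(T_n))_+-\|T_n\|_2\to0 .
\end{equation}
\end{itemize}

The characterization that we want to examine is the following.

\begin{proposition}[Proposition 3.4 in \cite{NZ25}, Corollary 5 in \cite{GHW24}]\label{NZ}
We have $X\leq_{CX}Y$ if and only if there is a PQDE pair $(W,Z)$ with $W=_{ST}X$, $E(Z)=0$ and $W+Z=_{ST}Y$.
\end{proposition}

We also need the next result, which comes from the identity $(x+z-t)_+=\int1_{\{x>t-y,\,z>y\}}\,dy$.

\begin{proposition}[\cite{DG96}]\label{DG}
If $Z'$ is a copy of $Z$ independent of $X$, then
\[
\pi_{X+Z}(t)-\pi_{X+Z'}(t)=\int_{-\infty}^\infty\big[\Pr(X\leq t-z,Z\leq z)-F_X(t-z)F_Z(z)\big]dz .
\]
In particular, $X+Z'\leq_{CX}X+Z$ if $(X,Z)$ is PQD.
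\end{proposition}

\section{Main results}

We begin with the quantity to be estimated.

\begin{definition}
A \emph{PQD chain} from $X$ is a sequence $X_0=_{ST}X,X_1,\dots,X_n$ such that $X_k=_{ST}W_k+Z_k$ for PQD pairs $(W_k,Z_k)$ with $W_k=_{ST}X_{k-1}$ and $E(Z_k)=0$. For $E(X)=E(Y)$ we put
\[
e_n(X,Y)=\inf d(X_n,Y),
\]
where the infimum is over all the PQD chains from $X$ with $n$ steps.
\end{definition}

Chains can be concatenated and zero noises are allowed, so $e_n$ is decreasing in $n$. By Proposition \ref{DG}, a chain increases in the convex order. For a pair $X\leq_{CX}Y$ we always write
\[
D=Q_Y-Q_X,\qquad B(u)=\int_u^1D(v)\,dv=L_Y(u)-L_X(u).
\]
Thus $B\geq0$ and $B(0)=B(1)=0$.

\begin{definition}
Let $X\leq_{CX}Y$. A \emph{contact point} is a real number $t$ with $\pi_X(t)=\pi_Y(t)$. We put
\begin{align*}
m&=\sup\{\Pr(X=t):\ t\text{ is a contact point}\},\\
\Gamma&=\inf\{\|Z\|_2:\ (U,Z)\text{ is PQD and }E(Z|U)=D(U)\},
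\end{align*}
with $m=0$ if there are no contact points.
\end{definition}

If $D$ is bounded, a variable with values $\pm\|D\|_\infty$ and conditional mean $D(U)$ is PQDE with $U$, hence PQD. So $\Gamma\leq\|D\|_\infty$. In the other direction, suppose that $B(u)=0$ for some $u\in[0,1)$ and let $Z$ be as in the definition. Then $(Z|U>u)$ is stochastically larger than $Z$ and has the same mean, so it has the same law. Jensen's inequality gives
\begin{equation}\label{gamma}
\Gamma^2\geq\frac1{1-u}\int_u^1D(v)^2\,dv .
\end{equation}
Taking $u=0$, we see that $\Gamma>0$ unless $X=_{ST}Y$.

To get lower bounds we will summarize a whole chain by a single PQD noise. We first show that the change of the quantile function in one step is exactly the regression function of a PQD pair.

\begin{proposition}\label{step}
If $(X,Z)$ is PQD, then there is a PQD pair $(U,Z^*)$ such that $Z^*=_{ST}Z$ and $E(Z^*|U)=Q_{X+Z}(U)-Q_X(U)$.
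\end{proposition}

\begin{proof}
Let $s\in[0,1]$, $w,z\in\mathbb R$ and $p=\Pr(X>w-sz)$. Then
\begin{align*}
\Pr(X+sZ>w,Z>z)&\geq\Pr(X>w-sz,Z>z)\geq p\Pr(Z>z),\\
\Pr(X+sZ>w,Z\leq z)&\leq\Pr(X>w-sz,Z\leq z)\leq p\Pr(Z\leq z).
\end{align*}
Hence $(X+sZ,Z)$ is PQD. By (b), so is $(U_s,Z)$, where $U_s$ is the rank of $X+sZ$. Fix $u$ and put $\varphi(s)=L_{X+sZ}(u)$. For $s,s'\in[0,1]$,
\[
\varphi(s')\geq E(X+s'Z;U_s>u)=\varphi(s)+(s'-s)E(Z;U_s>u).
\]
So $\varphi$ is convex, with the bounded subgradient $E(Z;U_s>u)$, and
\[
L_{X+Z}(u)-L_X(u)=\int_0^1E(Z;U_s>u)\,ds .
\]
Let the law of $(U,Z^*)$ be the average over $s\in[0,1]$ of the laws of $(U_s,Z)$. These are PQD laws with common marginals, so their average is PQD. The last display gives its regression function.
\end{proof}

Next we show that regression functions of PQD pairs can be added. The proof uses an interchange argument of the kind familiar for matrices with given row and column sums.

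\begin{proposition}\label{merge}
If $(U,Z_1),\dots,(U,Z_n)$ are PQD, then there is a PQD pair $(U,Z)$ such that $Q_Z=\sum_kQ_{Z_k}$ and $E(Z|U)=\sum_kE(Z_k|U)$.
\end{proposition}

\begin{proof}
Suppose first that the $Z_k$ take finitely many values in $\{0,1,2,\dots\}$. List the events $\{Z_k\geq j\}$, $1\leq j\leq\max Z_k$, $1\leq k\leq n$, as $G_1,\dots,G_R$ and put $v_r=\Pr(G_r)$. Divide $(0,1]$ into consecutive intervals $I_1,\dots,I_N$ of equal length. Consider the matrices $\theta\in[0,1]^{R\times N}$ that have the same row and column sums as the matrix $\Pr(G_r|U\in I_i)$ and satisfy
\begin{equation}\label{partial}
\sum_{i\leq j}\theta_{ri}\leq jv_r\quad\text{for all }r\text{ and }0\leq j\leq N.
\end{equation}
They form a compact set, which contains that matrix by the PQD property. Choose $\theta$ in it with the least sum of squares. Say that $j$ is tight for $r$ if equality holds in \eqref{partial}. The indices $0$ and $N$ are tight for every row.

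We claim that $v_r\leq v_s$ implies $\theta_{ri}\leq\theta_{si}$ for all $i$. Suppose that $\theta_{ri}>\theta_{si}$. Let $a$ be the largest index less than $i$ that is tight for $r$, and let $b$ be the smallest index at least $i$ that is tight for $s$. Then
\[
\sum_{a<l\leq b}\theta_{rl}\leq(b-a)v_r\leq(b-a)v_s\leq\sum_{a<l\leq b}\theta_{sl},
\]
so $\theta_{rl}<\theta_{sl}$ for some $l\in(a,b]$. Subtract a small $\delta>0$ from $\theta_{ri}$ and $\theta_{sl}$, and add it to $\theta_{si}$ and $\theta_{rl}$. The entries stay in $[0,1]$ and the row and column sums do not change. If $l<i$, the only partial sums that increase are those of row $r$ with $l\leq j<i$. If $l>i$, they are those of row $s$ with $i\leq j<l$. None of them is tight, so \eqref{partial} still holds. But the sum of squares has decreased. This contradiction proves the claim.

Therefore the events $G_r'=\bigcup_i\{U\in I_i,V\leq\theta_{ri}\}$ are nested. They satisfy $\Pr(G_r')=v_r$ and, by \eqref{partial} and linear interpolation, $\Pr(G_r',U\leq u)\leq uv_r$ for all $u$. Put $Z=\sum_r1_{G_r'}$. Each event $\{Z>z\}$ is trivial or is one of the $G_r'$, so $(U,Z)$ is PQD. Also $Q_Z(u)=\sum_r1_{\{u>1-v_r\}}=\sum_kQ_{Z_k}(u)$. The column sums give $E(Z;U>u)=\sum_kE(Z_k;U>u)$ when $Nu$ is an integer.

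By an affine change, the same holds when the $Z_k$ take finitely many values in $N^{-1}\mathbb Z$. In the general case take $N=2^j$, round each $Z_k$ down to $N^{-1}\mathbb Z$ and truncate it at $\pm N$. These increasing functions of $Z_k$ converge to $Z_k$ in $L^1$ as $j\to\infty$. The quantile functions of the resulting variables $Z$ thus converge in $L^1$ to $\sum_kQ_{Z_k}$, and (d) completes the proof.
\end{proof}

Combining these results we get a necessary condition for reaching a risk in $n$ steps.

\begin{proposition}\label{nec}
For every PQD chain $X_0,\dots,X_n$ from $X$ there is a PQD pair $(U,Z)$ such that
\[
E(Z|U)=Q_{X_n}(U)-Q_X(U)\quad\text{and}\quad X+A_n(Z)\leq_{CX}X_n .
\]
If $X\leq_{CX}Y$ and $t$ is a contact point, then this $Z$ satisfies
\begin{equation}\label{atom}
\Pr(X=t)\,E(A_n(Z))_+\leq d(X_n,Y).
\end{equation}
\end{proposition}

\begin{proof}
Apply Proposition \ref{step} to each step and then Proposition \ref{merge}. We get a PQD pair with the stated regression function and with $Q_Z=\sum_kQ_{Z_k}$. Let $S$ be a sum of independent copies of $Z_1,\dots,Z_n$, independent of $X$. As in \cite{DDR01}, Proposition \ref{DG} and induction give $X+S\leq_{CX}X_n$. For independent uniform variables $V_1,\dots,V_n$, with indices modulo $n$,
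\[
A_n(Z)=_{ST}\frac1n\sum_{i=1}^n\sum_{k=1}^nQ_{Z_k}(V_i)=\frac1n\sum_{j=1}^n\Big(\sum_{k=1}^nQ_{Z_k}(V_{k+j})\Big).
\]
This is an average of variables distributed as $S$. Hence $A_n(Z)\leq_{CX}S$, which proves the first assertion. Finally, Jensen's inequality on $\{X\neq t\}$ gives
\[
\pi_{X_n}(t)\geq\pi_{X+A_n(Z)}(t)\geq\pi_X(t)+\Pr(X=t)E(A_n(Z))_+,
\]
and $\pi_X(t)=\pi_Y(t)$.
\end{proof}

Now we turn to the constructions. The first one uses binomial averages, as in Bernstein's proof of the Weierstrass theorem. The point is that they form a PQD chain although their success probability is not monotone in $U$.

\begin{proposition}\label{bin}
Let $c:(0,1)\to[\alpha,\beta]$, $\alpha<\beta$, be measurable, with $\int_0^1c=0$ and $\int_u^1c\geq0$ for all $u$. Given $U$, let $T_1,\dots,T_n$ be independent, with values in $\{\alpha,\beta\}$ and mean $c(U)$. Then
\[
X_k=Q_X(U)+(T_1+\dots+T_k)/n,\qquad0\leq k\leq n,
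\]
is a PQD chain from $X$.
\end{proposition}

\begin{proof}
Fix $k<n$ and $x$, and let $h(u)=\Pr(X_k>x|U=u)$. If $v\leq u$ and $c(v)\leq c(u)$, then $h(v)\leq h(u)$. Put
\[
g(u)=\sup\{h(v):\ v\leq u,\ c(v)<0\},
\]
with $\sup\emptyset=0$. Then $g$ is increasing and bounded, $g\geq h$ where $c<0$, and $g\leq h$ where $c\geq0$. Therefore
\[
E(T_{k+1};X_k>x)=\int_0^1ch\geq\int_0^1cg\geq0 .
\]
As $T_{k+1}$ is centered and takes two values, $(X_k,T_{k+1})$ is PQD.
\end{proof}

\begin{proposition}\label{crude}
If $X\leq_{CX}Y$, then for all $M>0$ and $n\geq1$,
\[
e_n(X,Y)\leq\frac M{2\sqrt n}+\int_0^1(|D|-M)_+ .
\]
In particular, $e_n(X,Y)\to0$.
\end{proposition}

\begin{proof}
The function $\widetilde B(u)=\min_{v\in[0,1]}\{B(v)+M|u-v|\}$ is $M$-Lipschitz and $0\leq\widetilde B\leq B$. Put $c=-\widetilde B'$. Almost everywhere on $\{\widetilde B=B\}$ we have $c=D$. Every minimizer $v$ belongs to this set. So, on a component $(a,b)$ of its complement,
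\[
\widetilde B(u)=\min\{B(a)+M(u-a),\,B(b)+M(b-u)\}.
\]
Thus $c=-M$ on $(a,w)$ and $c=M$ on $(w,b)$ for some $w\in[a,b]$, and
\[
\int_a^w(-M-D)=\int_w^b(D-M)=B(w)-\widetilde B(w)\geq0 .
\]
Since $\int f\geq0$ implies $\int|f|\leq2\int f_+$, we get $\|c-D\|_1\leq2\int(|D|-M)_+$. The chain of Proposition \ref{bin} with $\beta=-\alpha=M$ satisfies $E|X_n-Q_Y(U)|\leq M/\sqrt n+\|c-D\|_1$. Now use (a) and \eqref{dist}.
\end{proof}

A noise with two values need not have the least variance. To reach the constant $\Gamma$ we repeat one fixed PQD pair and recompute the ranks after each step. This is an iterated $C$-convolution \cite{CMR11}. It is also a randomized form of Brenier's transport-collapse scheme \cite{B84}, and part (i) below is the usual contraction argument for that scheme \cite{BBL05}.

\begin{proposition}\label{iter}
Let $X\leq_{CX}Y$ and let $(U,Z)$ be PQD, with $E(Z|U)=D(U)$ and $\sigma=\|Z\|_2<\infty$. For each $n$ put $Q_0=Q_X$, let $Q_{k+1}$ be the quantile function of $Q_k(U)+Z/n$, and put $R_k=Q_X+kD/n$. Then $X_k=Q_k(U)$ is a PQD chain from $X$ and:
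\begin{itemize}
\item[(i)] $\|Q_k-R_k\|_2\leq\sigma/\sqrt n$ for $0\leq k\leq n$;
\item[(ii)] for fixed $\lambda\in(0,1)$ and $K=\lfloor(1-\lambda)n\rfloor$,
\[
\limsup_{n\to\infty}\sqrt{2\pi n}\,\sup_t\,[\pi_{X_K}(t)-\pi_Y(t)]\leq m\sigma .
\]
\end{itemize}
\end{proposition}

\begin{proof}
The chain is PQD because each $Q_k$ is increasing. Each $R_k$ is a convex combination of $Q_X$ and $Q_Y$, so it is a quantile function. By (a),
\begin{align*}
\|Q_{k+1}-R_{k+1}\|_2^2&\leq E\Big(Q_k(U)-R_k(U)+\frac{Z-D(U)}n\Big)^2\\
&\leq\|Q_k-R_k\|_2^2+\frac{\sigma^2}{n^2},
\end{align*}
since $E(Z-D(U)|U)=0$. This proves (i).

For (ii), we first show that every contact point $t$ satisfies
\begin{equation}\label{local}
\limsup_{n\to\infty}\sqrt{2\pi n}\,[\pi_{X_K}(t)-\pi_X(t)]\leq\sigma\Pr(X=t).
\end{equation}
In Steps 1 and 2 we may assume, after a translation, that $t=0$.

\emph{Step 1. The function $B$ is small at the ranks of points near $0$.}
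Let $u_0=\Pr(X<0)$, $u_1=\Pr(X\leq0)$ and $J(u)=\pi_X(0)-L_X(u)$. Thus $J(u)$ is the integral of $|Q_X|$ between $u$ and the interval $[u_0,u_1]$. It is continuous and vanishes exactly on that interval. Since $L_Y\leq\pi_Y(0)=\pi_X(0)$, we have $0\leq B\leq J$, and $L_Y$ attains its maximum on all of $[u_0,u_1]$. Hence $Q_Y\leq0$ on $(0,u_0)$ and $Q_Y\geq0$ on $(u_1,1)$. For $k\leq K$ it follows that
\[
R_k\leq\lambda Q_X<0\ \text{ on }(0,u_0),\qquad R_k\geq\lambda Q_X>0\ \text{ on }(u_1,1).
\]
Let $\omega(u)$ be the distance from $u$ to $[u_0,u_1]$, write $F_k=F_{X_k}$, and take $u=F_k(x)$. If $u>u_1$, then $Q_k\leq x$ on $(u_1,u)$. If $u<u_0$, then $Q_k\geq x$ on $(u,u_0)$. In both cases, integration over that interval, (i) and the Cauchy--Schwarz inequality give
\[
\lambda J(u)\leq\omega(u)|x|+\sigma\sqrt{\omega(u)/n}\leq y\sqrt{\omega(u)},\qquad y=|x|+\sigma/\sqrt n .
\]
This is also true for $u\in[u_0,u_1]$. The function $\rho(y)=\sup\{\sqrt{\omega(v)}:\lambda J(v)\leq y\}$ is increasing, is at most $1$, and tends to $0$ as $y\downarrow0$. As $\lambda J(u)\leq y$, we conclude that
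\begin{equation}\label{small}
B(F_k(x))\leq y\rho(y)/\lambda\qquad\text{for all }x\in\mathbb R\text{ and }k\leq K.
\end{equation}

\emph{Step 2. Replacement by independent noises.}
We use Lindeberg's method. Fix $\delta>0$ and let $\xi$ have density $\frac{\sqrt n}{2\delta}\exp(-\sqrt n|x|/\delta)$. Let $S_j$ be a sum of $j$ independent copies of $Z/n$ and put
\[
a_k=E(X_k+S_{K-k}+\xi)_+,
\]
where the three summands are independent. For $k<K$, let $f_k$ be the density of $N_k=-S_{K-k-1}-\xi$. It is a mixture of translates of the density of $\xi$, so $f_k(x+z/n)\leq3f_k(x)$ when $|z|\leq\delta\sqrt n$. The function $H(u,z)=\Pr(U\leq u,Z\leq z)-uF_Z(z)$ satisfies
\[
0\leq H(u,z)\leq\min\{F_Z(z),1-F_Z(z)\},\qquad\int H(u,z)\,dz=E(Z;U>u)=B(u).
\]
Apply Proposition \ref{DG} to $(X_k,Z/n)$ at the random point $N_k$ and split the integral at $|z|=\delta\sqrt n$. We obtain
\begin{align*}
n(a_{k+1}-a_k)&=\iint H(F_k(x),z)\,f_k(x+z/n)\,dx\,dz\\
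&\leq3E\big(B(F_k(N_k))\big)+E(|Z|-\delta\sqrt n)_+ .
\end{align*}
The last term is $o(n^{-1/2})$ because $\sigma<\infty$. The variables $y_k=|N_k|+\sigma/\sqrt n$ satisfy $E(y_k^2)=O(1/n)$ uniformly in $k$. So, by \eqref{small},
\[
\lambda E\big(B(F_k(N_k))\big)\leq\rho(n^{-1/4})E(y_k)+n^{1/4}E(y_k^2)=o(n^{-1/2})
\]
uniformly in $k$. Summing over $k<K$ and using Jensen's inequality, we get
\[
\pi_{X_K}(0)\leq a_K\leq a_0+o(n^{-1/2})\leq\pi_{X+S_K}(0)+\delta/\sqrt n+o(n^{-1/2}).
\]
For $x\neq0$,
\[
0\leq E(x+S_K)_+-x_+\leq E(|S_K|-|x|)_+\leq\min\Big\{\frac\sigma{\sqrt n},\frac{\sigma^2}{n|x|}\Big\}.
\]
Dominated convergence then gives
\[
\pi_{X+S_K}(0)=\pi_X(0)+\Pr(X=0)E(S_K)_++o(n^{-1/2}).
\]
Since $E(S_K)_+\leq E(A_n(Z))_+$ and $\delta$ is arbitrary, \eqref{local} follows from \eqref{clt}.

\emph{Step 3. From contact points to the supremum.}
Put $\Delta_n(u)=\int_u^1(Q_K-R_K)$. Then $\Delta_n(0)=\Delta_n(1)=0$,
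\[
L_{X_K}-L_Y=\Delta_n-(1-K/n)B,\qquad|\Delta_n(u)-\Delta_n(v)|\leq\sigma\sqrt{|u-v|/n},
\]
where the inequality comes from (i). By \eqref{sup}, the supremum in (ii) equals $L_{X_K}(w_n)-L_Y(w_n)\geq0$ for some $w_n\in[0,1]$. In particular $\lambda B(w_n)\leq\sigma/\sqrt n$. Pass to a subsequence that realizes the upper limit in (ii) and along which $w_n\to w$. Then $B(w)=0$ and the supremum is at most $\Delta_n(w)+o(n^{-1/2})$. If $w\in\{0,1\}$, we are done. Otherwise let $t=Q_Y(w)$. By \eqref{dual},
\[
\pi_Y(t)+(1-w)t=L_Y(w)=L_X(w)\leq\pi_X(t)+(1-w)t,
\]
so $t$ is a contact point. Again by \eqref{dual},
\[
\Delta_n(w)=L_{X_K}(w)-L_Y(w)\leq\pi_{X_K}(t)-\pi_X(t),
\]
and \eqref{local} completes the proof.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{main}
If $X\leq_{CX}Y$ and $Q_Y-Q_X$ is bounded (in particular, if $Y$ is bounded), then
\[
\lim_{n\to\infty}\sqrt{2\pi n}\;e_n(X,Y)=m\,\Gamma .
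\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $Z$, $\lambda$ and the chain $X_0,\dots,X_K$ of Proposition \ref{iter}. We use the remaining $n-K\geq\lambda n$ steps to approach $Y'=X_K\vee Y$. By (c),
\[
|Q_{Y'}-Q_K|\leq|Q_Y-Q_K|\leq(\lambda+1/n)\|D\|_\infty+|Q_K-R_K| .
\]
Proposition \ref{crude} with $M=(\lambda+1/n)\|D\|_\infty+\lambda$ and Proposition \ref{iter}(i) give
\[
e_n(X,Y)\leq d(Y',Y)+e_{n-K}(X_K,Y')\leq d(Y',Y)+\frac M{2\sqrt{\lambda n}}+\frac{\sigma^2}{\lambda n}.
\]
The distance $d(Y',Y)$ is the supremum in Proposition \ref{iter}(ii). Therefore
\[
\limsup_{n\to\infty}\sqrt{2\pi n}\;e_n(X,Y)\leq m\sigma+\sqrt{\pi\lambda/2}\,(\|D\|_\infty+1).
\]
Let $\lambda\to0$ and take the infimum over $Z$.

\emph{Lower bound.} Let $\ell$ be the lower limit of $\sqrt{2\pi n}\,e_n(X,Y)$, which is finite by the first part. It is enough to show that $p\Gamma\leq\ell$ whenever $p=\Pr(X=t)>0$ at a contact point $t$. Along a subsequence, choose chains with $n$ steps whose last terms $Y_n$ satisfy $\sqrt{2\pi n}\,d(Y_n,Y)\to\ell$. Let $(U,Z^{(n)})$ be the pairs given by Proposition \ref{nec}. By \eqref{atom},
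\[
\limsup\sqrt{2\pi n}\;E(A_n(Z^{(n)}))_+\leq\ell/p .
\]
By \eqref{khin}, the means $E|Z^{(n)}|$ are bounded by a constant $C$.

Let $P_N$ be the operator that averages a function over each of $N$ equal subintervals of $(0,1)$. For fixed $N$, the variables $(P_NQ_{Z^{(n)}})(U)$ are bounded by $NC$ and are smaller than $Z^{(n)}$ in the convex order. The same order holds between their sample means. So \eqref{clt} gives
\begin{equation}\label{proj}
\limsup\|P_NQ_{Z^{(n)}}\|_2\leq\ell/p\qquad\text{for every }N.
\end{equation}
By monotonicity, the integral of $(Q_{Z^{(n)}})_-$ over the last subinterval is at most $C/N$. Hence, by \eqref{proj}, the integral of $(Q_{Z^{(n)}})_+$ over it is at most $\ell/(p\sqrt N)+C/N+o(1)$. The same bound holds for the negative part on the first subinterval. As $N$ is arbitrary, the $Z^{(n)}$ are uniformly integrable.

By (d), a further subsequence converges to a PQD pair $(U,Z)$ with
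\[
E(Z;U>u)=\lim\,[L_{Y_n}(u)-L_X(u)]=B(u),
\]
that is, with $E(Z|U)=D(U)$. Moreover, \eqref{proj} gives $\|P_NQ_Z\|_2\leq\ell/p$ for every $N$. By Fatou's lemma, $\Gamma\leq\|Z\|_2\leq\ell/p$.
\end{proof}

When $m=0$ the theorem says only that $e_n=o(n^{-1/2})$. To say more, we measure how far an independent noise of size $s\geq0$ takes $X$ above $Y$:
\begin{equation}\label{eta}
\eta(s)=\sup_t\,[\pi_{X+s\varepsilon}(t)-\pi_Y(t)]=\sup_t\Big[\tfrac12E(s-|X-t|)_+-\big(\pi_Y(t)-\pi_X(t)\big)\Big].
\end{equation}
This function is increasing and $0\leq\eta(s)\leq s/2$.

\begin{theorem}\label{rates}
Let $X\leq_{CX}Y$.
\begin{itemize}
\item[(i)] For all $n\geq1$, $e_n(X,Y)\geq\eta\big(d(X,Y)/\sqrt{32n}\,\big)$.
\item[(ii)] If $Q_Y-Q_X$ is bounded, then for every $\kappa>0$ there is a constant $C$ such that $e_n(X,Y)\leq\eta\big(C(\log n)^2/\sqrt n\,\big)+n^{-\kappa}$ for all large $n$.
\end{itemize}
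\end{theorem}

\begin{proof}
(i) Put $s=d(X,Y)/\sqrt{32n}$ and consider any chain. If $d(X_n,Y)\geq d(X,Y)/2$, then $d(X_n,Y)\geq s/2\geq\eta(s)$. Otherwise the noise in Proposition \ref{nec} satisfies
\[
E(Z_+)\geq\max_uE(Z;U>u)=d(X,X_n)\geq d(X,Y)/2 .
\]
By \eqref{khin}, $T=A_n(Z)$ has $E(T_+)\geq s$. The concave function $L_T$ vanishes at $0$ and $1$ and has maximum $E(T_+)$. Hence $L_T(u)\geq s\min(u,1-u)=L_{s\varepsilon}(u)$. So $X+s\varepsilon\leq_{CX}X+T\leq_{CX}X_n$, and again $d(X_n,Y)\geq\eta(s)$.

(ii) We first note that, for risks with a common mean,
\begin{equation}\label{stable}
e_k(W'',Y')\leq e_k(W',Y')+\tfrac12E|W''-W'| .
\end{equation}
Indeed, by (b), each step of a chain from $W'$ has the form $Q(U)+Z$, where $Q$ is the current quantile function and $(U,Z)$ is PQD. Use the same pairs starting from $W''$. By (a), the $L^1$ distance between the two quantile functions does not increase at any step, and \eqref{dist} gives \eqref{stable}.

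The construction consists of stages of $l$ steps. Suppose that
\begin{equation}\label{inv}
W+s\varepsilon\leq_{CX}Y',\qquad\|Q_{Y'}-Q_W\|_\infty\leq M,
\end{equation}
and let $0<\tau\leq s/M$. Apply Proposition \ref{bin} to $W$ with $l$ steps, $c=(Q_{Y'}-Q_W)/2$ and $\beta=-\alpha=M/2$. The chain ends at
\[
W''=\tfrac12\big(Q_W(U)+S\big)+\tfrac12Q_{Y'}(U),
\]
where $E(S|U)=0$ and $|S|\leq2M$. Hoeffding's inequality gives $\Pr(|S|>\tau M/2)\leq2\exp(-l\tau^2/8)$. Put $S^0=S1_{\{|S|\leq\tau M/2\}}$ and $S'=S^0-E(S^0|U)$, and define $W'$ as $W''$ with $S'$ in place of $S$. Then $|S'|\leq\tau M$ and $E|S-S'|\leq8M\exp(-l\tau^2/8)$. By \eqref{stable},
\begin{equation}\label{stage}
e_{l+k}(W,Y')\leq e_k(W',Y')+2M\exp(-l\tau^2/8)\quad\text{for all }k\geq0.
\end{equation}
Given $U$, the variable $S'+(s-\tau M)\varepsilon$ is centered and lies in $[-s,s]$, so it is smaller than $s\varepsilon$ in the convex order. Hence $W'+\frac12(s-\tau M)\varepsilon$ is the average of two risks that are smaller than $Y'$ in that order. Using also (a), we see that $W'$ satisfies \eqref{inv} with $(s-\tau M)/2$ and $(1+\tau)M/2$ in place of $s$ and $M$.

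We may assume that $M=\|D\|_\infty>0$. Choose
\[
N=\lceil(\kappa+1)\log_2n\rceil,\quad l=\lfloor n/N\rfloor,\quad\tau=\sqrt{8N/l},\quad s=M\big((1+\tau)^N-1\big).
\]
Then $s=O((\log n)^2/\sqrt n)$, so $s\leq M$ and $\tau\leq1$ for large $n$. By (a) and (c), \eqref{inv} holds for $W=X$ and $Y'=(X+s\varepsilon)\vee Y$, and $d(Y',Y)=\eta(s)$. After $j$ stages the two parameters are
\[
s_j=2^{-j}M\big((1+\tau)^N-(1+\tau)^j\big),\qquad M_j=2^{-j}M(1+\tau)^j\leq M .
\]
As $\tau\leq s_j/M_j$ for $j<N$, we can perform $N$ stages. The last risk is within distance $M_N/2\leq2^{-N}M$ of $Y'$. So \eqref{stage} gives
\[
e_n(X,Y)\leq\eta(s)+2NM\exp(-N)+2^{-N}M\leq\eta(s)+n^{-\kappa}
\]
for large $n$.
\end{proof}

If a contact point belongs to the support of $X$, then \eqref{eta} shows that $\eta(s)>0$ for all $s>0$. In that case no finite PQD chain leads from $X$ to $Y$ unless $X=_{ST}Y$. For nonnegative risks $0$ is always a contact point, so this applies whenever $X$ takes arbitrarily small values.

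Finally, we determine the worst case over two classes of risks.

\begin{theorem}\label{worst}
\mbox{}
\begin{itemize}
\item[(i)] The supremum of $e_n(X,Y)$ over the pairs $X\leq_{CX}Y$ with values in $[0,1]$ is $(1+o(1))/\sqrt{8\pi n}$.
\item[(ii)] For $r\geq1$ and $n\geq1$, the supremum over the pairs $X\leq_{CX}Y$ with $E|Y|^r\leq1$ lies between $\frac1{46}n^{-(r-1)/(2r)}$ and $3n^{-(r-1)/(2r)}$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the upper bounds. In (i), $D$ is a difference of two increasing functions with values in $[0,1]$, so its range lies in an interval $[\alpha,\alpha+1]$. Use Proposition \ref{bin} with $c=D$ and $\beta=\alpha+1$. Given $U$, the difference $X_n-Q_Y(U)$ is a sample mean of centered Bernoulli variables, whose standard deviation is at most $1/2$. By \eqref{clt}, uniformly over the pairs,
\[
d(X_n,Y)\leq\tfrac12E|X_n-Q_Y(U)|\leq\frac{1/2+o(1)}{\sqrt{2\pi n}}.
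\]
In (ii) we have $\|D\|_r\leq2$, so $\int(|D|-M)_+\leq2^rM^{1-r}$. Use Proposition \ref{crude} with $M=2n^{1/(2r)}$.

For the lower bounds let $a>0$ and $0<q\leq1/2$. Let $X=a$ with probability $q$ and $Y=2a$ with probability $q/2$, both being zero otherwise. Then $X\leq_{CX}Y$, $0$ is a contact point, $|D|=a$ on $(1-q,1)$, $B(1-q)=0$ and $B(1-q/2)=qa/2$. We have $m\geq1-q$ and, by \eqref{gamma}, $\Gamma\geq a$. Theorem \ref{main} with $a=1/2$ and arbitrarily small $q$ proves (i).

For (ii) take $q=1/(2\sqrt n)$ and $2a=(4\sqrt n)^{1/r}$, so that $E|Y|^r=1$. If a chain has $d(X_n,Y)\leq qa/8$, then the noise in Proposition \ref{nec} satisfies
\[
E(Z;1-q<U\leq1-q/2)\leq-qa/2+2d(X_n,Y)\leq-qa/4 .
\]
By the PQD property, $qE(Z_-)\geq E(Z_-;U>1-q)\geq qa/4$. Thus $E(Z_+)=E(Z_-)\geq a/4$, and \eqref{atom} and \eqref{khin} give $d(X_n,Y)\geq a/(16\sqrt{2n})$. This bound also holds if $d(X_n,Y)>qa/8$. Since $2a\geq n^{1/(2r)}$ and $32\sqrt2<46$, the proof is complete.
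\end{proof}

\begin{remark}
In Table 1 of \cite{NZ25}, the property preceding PQD is $SI_{ST}(Z|X)$, which requires $(Z|X=x)$ to increase stochastically with $x$. With it, even approximation fails. Indeed, we can write $Z=g(X,V)$, where $V$ is independent of $X$ and the conditional quantile $g(x,v)$ increases with $x$. The map $x\mapsto x+g(x,v)$ does not decrease distances, so
\[
\sup_y\Pr(y\leq X+Z\leq y+h)\leq\sup_y\Pr(y\leq X\leq y+h)\quad\text{for all }h>0.
\]
Convergence in $d$ implies convergence in law. Hence, if $F_X$ is continuous, repeated noises of this kind cannot approach a risk with an atom. Table \ref{tab} summarizes the three cases.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
Centered noises & Risks $Y\geq_{CX}X$ that can be obtained\\
\hline
PQDE & all, with one noise (Proposition \ref{NZ})\\
PQD & all in the limit, but in general not with finitely many noises\\
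$SI_{ST}(Z|X)$ & in general not all, even in the limit
\end{tabular}
\caption{Representation of the convex order under three dependence properties.}\label{tab}
\end{table}

\section{Examples}

In the first example both constants of Theorem \ref{main} are explicit.

\begin{example}
Consider a policy that produces a claim with probability $q\in(0,1/2]$. Let $X^*$ and $Y^*$ be positive bounded claim sizes with equal means and different laws. Assume that $D^*=Q_{Y^*}-Q_{X^*}$ is increasing, that is, $Y^*$ is larger in the dispersive order. Put $X=IX^*$ and $Y=IY^*$, where $I$ is an independent Bernoulli variable with mean $q$. Then $X\leq_{CX}Y$ and $m=1-q$. The function $D$ is zero on $(0,1-q)$ and $D(1-q+qv)=D^*(v)$ for $v\in(0,1)$. As $B(1-q)=0$, \eqref{gamma} gives $\Gamma\geq\|D^*\|_2$.

Let $Z=D(U)$ if $U>1-q$ and $Z=D^*(V)$ otherwise. Then $E(Z|U)=D(U)$ and $Z=_{ST}D^*(V)$. The law of $(Z|U>u)$ is that of $Z$ for $u\leq1-q$ and is stochastically larger for $u>1-q$. So $(U,Z)$ is PQD, $\Gamma=\|D^*\|_2$ and
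\[
e_n(X,Y)\sim\frac{(1-q)\,\|Q_{Y^*}-Q_{X^*}\|_2}{\sqrt{2\pi n}} .
\]
The initial distance $d(X,Y)=q\,d(X^*,Y^*)$ tends to zero with $q$, but this constant does not. The PQD property forces the policies without a claim to receive the same noise distribution as the others.\hfill$\square$
\end{example}

The second example shows that every exponent larger than $1/2$ occurs for an absolutely continuous initial risk.

\begin{example}
Let $X$ have the beta distribution with both parameters equal to $\gamma>0$, and let $Y$ be a Bernoulli variable with mean $1/2$. The function $\pi_Y-\pi_X$ is zero outside $(0,1)$ and is concave and positive on $(0,1)$. So it is at least $c\min(t,1-t)$ there, for some $c>0$. The term $\frac12E(s-|X-t|)_+$ in \eqref{eta} is at most $s/2$ and vanishes for $t\notin[-s,1+s]$. Therefore only the points within distance $O(s)$ of $\{0,1\}$ contribute to $\eta(s)$. At those points the term is $O(s^{1+\gamma})$, and at $t=0$ it has exactly this order. Thus $\eta(s)$ has order $s^{1+\gamma}$ as $s\to0$. Theorem \ref{rates} gives constants $c_1,c_2>0$ such that
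\[
c_1\,n^{-(1+\gamma)/2}\leq e_n(X,Y)\leq c_2\,(\log n)^{2+2\gamma}\,n^{-(1+\gamma)/2}
\]
for all large $n$.\hfill$\square$
\end{example}

\section{Conclusions}

In the characterization of the convex order given in \cite{GHW24,NZ25}, PQDE cannot be replaced by PQD, even if finitely many noises are allowed. It can be replaced in the limit. When the quantile functions differ by a bounded function, the best error after $n$ noises is $(m\Gamma+o(1))/\sqrt{2\pi n}$, and no choice of copulas or noise distributions improves on it. The reason is that every chain dominates $X$ plus an independent sample mean of one PQD noise, whose regression function is the total displacement of the quantiles.

Two questions remain open. We do not know whether Theorem \ref{main} holds under the sole assumption $\Gamma<\infty$; our proof uses the boundedness of $D$ for the last $n-K$ steps. We also do not know whether the logarithmic factor in Theorem \ref{rates} can be removed.

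\begin{thebibliography}{99}

\bibitem{BBL05} F. Bolley, Y. Brenier, G. Loeper (2005). Contractive metrics for scalar conservation laws. \emph{J. Hyperbolic Differ. Equ.} 2, 91--107.

\bibitem{B84} Y. Brenier (1984). Averaged multivalued solutions for scalar conservation laws. \emph{SIAM J. Numer. Anal.} 21, 1013--1037.

\bibitem{B17} D. P. Brown (2017). New characterizations of increasing risk. \emph{J. Math. Econom.} 69, 7--11.

\bibitem{CMR11} U. Cherubini, S. Mulinacci, S. Romagnoli (2011). A copula-based model of speculative price dynamics in discrete time. \emph{J. Multivariate Anal.} 102, 1047--1063.

\bibitem{DDGK05} M. Denuit, J. Dhaene, M. Goovaerts, R. Kaas (2005). \emph{Actuarial Theory for Dependent Risks}. Wiley.

\bibitem{DDR01} M. Denuit, J. Dhaene, C. Ribas (2001). Does positive dependence between individual risks increase stop-loss premiums? \emph{Insurance Math. Econom.} 28, 305--308.

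\bibitem{DG96} J. Dhaene, M. Goovaerts (1996). Dependency of risks and stop-loss order. \emph{ASTIN Bull.} 26, 201--212.

\bibitem{GHW24} Y. Guan, M. Huang, R. Wang (2024). A new characterization of second-order stochastic dominance. \emph{Insurance Math. Econom.} 119; arXiv:2402.13355.

\bibitem{LLW16} J. Li, D. Liu, J. Wang (2016). Risk aversion with two risks: a theoretical extension. \emph{J. Math. Econom.} 63, 100--105.

\bibitem{MS06} A. M\"uller, M. Scarsini (2006). Stochastic order relations and lattices of probability measures. \emph{SIAM J. Optim.} 16, 1024--1043.

\bibitem{MS02} A. M\"uller, D. Stoyan (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

\bibitem{NZ25} J. Navarro, J. M. Zapata (2025). Stochastic dominance of sums of risks under dependence conditions. arXiv:2503.05348.

\bibitem{RS70} M. Rothschild, J. E. Stiglitz (1970). Increasing risk: I. A definition. \emph{J. Econom. Theory} 2, 225--243.

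\bibitem{R09} L. R\"uschendorf (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 3921--3927.

\bibitem{S65} V. Strassen (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

\bibitem{Sz76} S. J. Szarek (1976). On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 197--208.

\end{thebibliography}

\end{document}
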